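\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\inbox}[1]{\begin{center}\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\def\eps{\epsilon}
\def\F{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\ora{\texttt{oracle}}
\def\one{\mathbf{1}}
\def\bp{\mathbf{p}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}

\title{The Price of Approaching the Feasibility Threshold under\\ Adversarial Gradient Perturbations in $p$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

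\begin{document}
\maketitle

\begin{abstract}
A server wants to minimize a convex and $L$-smooth function whose minimizer has norm at most $R$. If clients may shift each gradient by up to $\eps$, the sub-optimality gap cannot be pushed below a threshold of order $\eps R$. We locate this threshold exactly for every norm, and ask how many rounds of queries it takes to come within $\eta\eps R$ of it. Let $\kappa=LR/\eps$. Under the $p$-norm in high dimensions, the answer is $\Theta(\sqrt{\kappa}\log(2/\eta))$ if $1<p<2$, and $\Theta(\kappa^{p/(p+2)}\eta^{-(p-2)/(p+2)})$ if $2<p<\infty$ and $\eta\ge1/\kappa$. At $p=2$, it does not depend on $\eta$. The lower bounds hold for randomized algorithms. For $p\ne2$, they exceed by unbounded factors the cost of reaching the same gap with exact gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

A client that distorts its gradients to protect its data imposes two costs on the server. One is a limit on accuracy, which no amount of communication can remove. The other is the communication needed to get near that limit. This paper measures both, and finds that the second depends sharply on the norm in which distortion is measured.

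We use the model of Sangsiri and Tao \cite{st26}, called {\em distributed learning with adversarial gradient perturbations} (DLAGP), but allow an arbitrary norm $\norm{\cdot}$ on $\mathbb{R}^d$, with dual norm $\norm{\cdot}_*$. Client $i\in[n]$ holds a convex function $\ell_i:\mathbb{R}^d\to\mathbb{R}$ that is $L$-smooth, meaning $\norm{\nabla\ell_i(w)-\nabla\ell_i(w')}_*\le L\norm{w-w'}$. The average $f=\frac1n\sum_i\ell_i$ has a minimizer $w^*$ with $\norm{w^*}\le R$. The server knows $L$, $R$, and $\eps$, and seeks a $w$ whose {\em sub-optimality gap} $f(w)-f(w^*)$ is at most $\tau$. It has one source of information:

\begin{center}\begin{minipage}{0.85\linewidth}
{\bf Approximate Gradient Query:} The server names a client $i$ and a point $w$. It receives a vector $v$, picked by an adversary, with $\norm{v-\nabla\ell_i(w)}_*\le\eps$.
\end{minipage}\end{center}

\noindent A {\em round} consists of one query to each client, chosen on the basis of the earlier rounds. Write
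\[
\kappa=LR/\eps,\qquad h(x)=x-x^2/(2\kappa).
\]

Let $\tau_{min}$ be the smallest gap that can be guaranteed with unlimited queries. For the Euclidean norm, \cite{st26} places $\tau_{min}$ between $\eps R/2$ and $5\eps R$, reaches the gap $5\eps R$ in $O(\kappa)$ rounds, and leaves tight query bounds open. We study how far these results can be taken:
\begin{itemize}
\item {\bf Q1:} What exactly is $\tau_{min}$, for a given norm?
\item {\bf Q2:} How does the number of rounds grow as $\tau$ approaches this threshold?
\end{itemize}

\head{Our Results and Implications.} The answer to {\bf Q2} is the main result.
\begin{itemize}
\item Answers for {\bf Q1} --- For every norm, every $n$, and every $\kappa\ge1$,
\begin{equation}\label{eq:taumin}
\tau_{min}=\eps R\cdot\tau^*,\qquad \tau^*=\sup_V\ \E h(\norm{V-\E V}_*),
\end{equation}
where $V$ ranges over the finitely valued random vectors with $\norm{V}_*\le1$. When $\kappa>1$, this equals $\eps R-\eps^2/(2L)$ if the norm comes from an inner product, and is strictly larger otherwise. For the $p$-norm with $1<p<\infty$ and $\kappa\ge2$, its supremum over $d$ is
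\begin{equation}\label{eq:taup}
\tau_p=C_p\eps R-(C_p\eps)^2/(2L),
\end{equation}
where $C_p\in[1,2)$ is a constant of Franchetti \cite{f90}, given in \eqref{eq:Cp}.

\item Answers for {\bf Q2} --- Take the $p$-norm and the target $\tau=\tau_p+\eta\eps R$, where $0<\eta\le1$. Define
\begin{equation}\label{eq:Kp}
K_p(\kappa,\eta)=\begin{cases}
\sqrt{\kappa}\,\log(2/\eta)&\text{if }1<p<2,\\
\kappa^{\frac{p}{p+2}}\,\eta^{-\frac{p-2}{p+2}}&\text{if }2\le p<\infty.
\end{cases}
\end{equation}
A deterministic algorithm meets the target in $O(K_p)$ rounds, in any dimension. For large $\kappa$ and $d$, every randomized algorithm needs $\Omega(K_p)$ rounds; when $p>2$, this lower bound assumes $\eta\ge1/\kappa$. Hidden constants depend only on $p$.
\end{itemize}

For $1<p<2$, therefore, no number of rounds independent of $d$ attains $\tau_p$. For $p>2$, the gap $C_p\eps R$ takes $\Theta(\kappa^{(2p-2)/(p+2)})$ rounds, which is more than the $O(\kappa)$ of \cite{st26} once $p>4$. The Euclidean norm is the exception: there, $\Theta(\sqrt\kappa)$ rounds reach the threshold itself.

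\section{Related Work}\label{sec:related}

Acceleration under bounded gradient errors was analyzed by d'Aspremont \cite{d08} and by Devolder, Glineur, and Nesterov \cite{dgn14}; see \cite{vgds23,lt24} for recent unconstrained Euclidean results. Freund and Grigas \cite{fg16} showed that errors do not accumulate in the Frank--Wolfe method, and our upper bound for {\bf Q1} uses their argument with a different linear step. Our lower bound for {\bf Q1} extends the two-function construction of \cite{st26}, whose proof already contains the quantity $\eps R-\eps^2/(2L)$.

With exact gradients, optimal methods for $p$-norms go back to Nemirovskii and Nesterov \cite{nn85}. Guzm\'an and Nemirovski \cite{gn15} obtained lower bounds by smoothing a maximum of affine functions with decreasing offsets, and Diakonikolas and Guzm\'an \cite{dg20} extended them to randomized and parallel algorithms. We borrow this form of hard function. For $p<2$ we also borrow the geometrically decaying minimizer of the classical strongly convex lower bound \cite{n18}. The new task is to combine these with an instance that already uses up the entire perturbation budget. Section~\ref{sec:discussion} compares the resulting bounds.

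The constant $C_p$ is the norm of the centering map $Y\mapsto Y-\E Y$ on $p$-integrable random variables. It was computed by Franchetti \cite{f90}, and again by M\'ori \cite{m09} through a reduction to two-valued variables; see \cite{ss20} for the history. Characterizations of inner products through properties of the mean are also classical; see, e.g., \cite{c01}.

Our accelerated algorithm has the three-sequence form of \cite{at06}. Its potential function turns a martingale inequality into an online rule, in the spirit of the Burkholder method \cite{frs18}.

\section{Foundation: A Single Client}\label{sec:one}

This section treats one function $f$, accessed through an {\em AGP oracle} that returns a vector $\ora(w)$ within dual distance $\eps$ of $\nabla f(w)$. Replacing $f(w)$ by $f(Rw)/(\eps R)$, we assume
\[
\eps=R=1,\qquad L=\kappa.
\]
Let $B$ be the unit ball, and let $\F$ be the set of convex $\kappa$-smooth functions with a minimizer $w^*\in B$. Apart from an algorithm's coins, all random variables take finitely many values. For a real random variable, $\norm{Y}_p=(\E|Y|^p)^{1/p}$. Whenever $p$ appears, $1<p<\infty$ and $q=p/(p-1)$. We will use four known facts.

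\begin{itemize}
\item {\bf F1} \cite[Theorem 2.1.5]{n18}. For $f\in\F$,
\[
\tfrac{1}{2\kappa}\norm{\nabla f(w')-\nabla f(w)}_*^2\le f(w')-f(w)-\ip{\nabla f(w)}{w'-w}\le\tfrac{\kappa}{2}\norm{w'-w}^2 .
\]
\item {\bf F2} \cite{f90,m09,ss20}. Every real $Y$ satisfies $\norm{Y-\E Y}_p\le C_p\norm{Y}_p$, where
\begin{equation}\label{eq:Cp}
C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.
\end{equation}
Equality holds for some $Y$ with exactly two values. We have $C_p=C_q<2$ and $C_2=1$; by H\"older's inequality, $C_p>1$ for $p\neq2$. We abbreviate $C_p$ as $C$.
\item {\bf F3} \cite{x91}. Consider $\phi(x+y)-\phi(x)-\ip{\nabla\phi(x)}{y}$, for vectors or random variables. If $\phi=\norm{\cdot}_p^2$, it is at least $(p-1)\norm{y}_p^2$ when $p\le2$, and at most $(p-1)\norm{y}_p^2$ when $p\ge2$. If $\phi=\norm{\cdot}_p^p$ and $p\ge2$, it is $\Omega(\norm{y}_p^p)$.
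\item {\bf F4} (Fan's KKM lemma \cite{f61}). Let $Z_u\subseteq B$ be a closed set for each $u\in B$. If the convex hull of any $u_1,\dots,u_m$ is covered by $Z_{u_1}\cup\dots\cup Z_{u_m}$, then all the $Z_u$ have a common point.
\end{itemize}

\subsection{The Feasibility Threshold}

\inbox{\begin{theorem}\label{thm:threshold}
Fix any norm and any $\kappa\ge1$, and let $\tau^*$ be as in \eqref{eq:taumin}.
\begin{enumerate}
\item[(a)] No algorithm, even a randomized one making infinitely many calls, guarantees an expected gap below $\tau^*$ on $\F$.
\item[(b)] For any $K\ge1$, a gap of $\tau^*+8\kappa/(K+2)$ can be guaranteed with $K$ calls.
\item[(c)] $\tau^*\ge h(1)$. If $\kappa>1$, equality holds exactly for norms induced by an inner product.
\end{enumerate}
\end{theorem}}

\begin{proof}
(a) Take any $V$ with $\norm{V}_*\le1$. Put $D=V-\E V$ and $x=\norm{D}_*$, and define
\[
f_D(w)=\max_{0\le\theta\le1}\big\{\theta(x+\ip{D}{w})-\theta^2x^2/(2\kappa)\big\}.
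\]
If $x=0$, then $f_D\equiv0$. Otherwise $\nabla f_D(w)=\theta D$, where $\theta$ is $\kappa(x+\ip{D}{w})/x^2$ clipped to $[0,1]$. Hence $f_D$ is convex and $\kappa$-smooth. It is non-negative and vanishes at a unit vector $w$ with $\ip{D}{w}=-x$, so $f_D\in\F$.

The oracle may always reply $-\E V$, since the error $\theta V+(1-\theta)\E V$ has dual norm at most 1. The output $w$ is then independent of $V$. Averaging over $V$, its gap is at least $\E[h(x)+\ip{D}{w}]=\E h(x)$.

(b) We claim that every vector $g$ admits a $z(g)\in B$ with
\begin{equation}\label{eq:zg}
\ip{v}{z(g)}+h(\norm{v}_*)\le\tau^*\quad\text{whenever }\norm{v-g}_*\le1 .
\end{equation}
Let $P$ be random with $\norm{P-g}_*\le1$. As $h$ is concave and $|h'|\le1$ on $[0,2]$,
\[
\min_{z\in B}\E\big[\ip{P}{z}+h(\norm{P}_*)\big]=\E h(\norm{P}_*)-\norm{\E P}_*\le\E h(\norm{P-\E P}_*)\le\tau^* .
\]
The minimax theorem gives \eqref{eq:zg} for any finite set of vectors $v$, and the compactness of $B$ gives it for all of them.

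Starting at $w_0=0$, set $z_k=z(\ora(w_k))$ and $w_{k+1}=w_k+\theta_k(z_k-w_k)$, with $\theta_k=2/(k+2)$. Let $v=\nabla f(w_k)$ and $E_k=f(w_k)-f(w^*)-\tau^*$. By {\bf F1} and \eqref{eq:zg},
\[
E_k\le\ip{v}{w_k}+h(\norm{v}_*)-\tau^*\le\ip{v}{w_k-z_k}.
\]
Smoothness now yields $E_{k+1}\le(1-\theta_k)E_k+2\kappa\theta_k^2$. By induction, $E_K\le8\kappa/(K+2)$.

Part (c) is not needed later and is proved in Appendix~\ref{app:rigid}.
\end{proof}

\begin{corollary}\label{cor:p}
For the $p$-norm and $\kappa\ge2$, we have $\tau^*\le h(C)$, and $\tau^*\to h(C)$ as $d\to\infty$.
\end{corollary}

\begin{proof}
Applying {\bf F2} to each coordinate gives $\E\norm{V-\E V}_q^q\le C^q$. As $h$ is concave and increases on $[0,2]$, Jensen's inequality gives $\tau^*\le h(C)$. Conversely, take a two-valued variable attaining equality in {\bf F2} for the exponent $q$. Fill a vector with its two values, in proportions tending to their probabilities, and scale it to $q$-norm 1. If $V$ is a uniformly random cyclic shift of this vector, then $\norm{V-\E V}_q$ is deterministic and tends to $C$.
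\end{proof}

\subsection{A Lower Bound on Oracle Calls}\label{sec:lower}

From now on, the norm is the $p$-norm. With Section~\ref{sec:dl} in mind, we let an algorithm make $n$ simultaneous calls per round.

\inbox{\begin{theorem}\label{thm:lower}
For each $p$ there are $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $n\ge1$, and $0<\eta\le1$; if $p>2$, assume $\eta\ge1/\kappa$. Let $d$ be sufficiently large. For every randomized algorithm with at most $c\,K_p(\kappa,\eta)$ rounds, there are an $f\in\F$ and an AGP oracle on which its gap exceeds $h(C)+\eta$ with probability at least $0.99$.
\end{theorem}}

The proof specifies one random coordinate of the hard instance and then takes $d$ independent copies. Put $s=\min\{q,2\}$. A {\em chain of length $N$} consists of a finite probability space with a filtration $\cH_0\subseteq\dots\subseteq\cH_N$, real random variables $U,P_t,G_t$ and numbers $b_t$ for $t\in[N]$, and numbers $\beta_1\ge\dots\ge\beta_N\ge0$ and $\gamma_1\ge\dots\ge\gamma_N>0$, such that:
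\begin{itemize}
\item {\bf P1:} $\norm{U}_p\le1$ and $\E[P_tU]\ge b_t$.
\item {\bf P2:} $\E[P_t\mid\cH_{t-1}]=0$, $G_t$ is $\cH_t$-measurable, and $\norm{P_t-G_t}_q\le1$.
\item {\bf P3:} $\norm{\sum_tx_tP_t}_q^2\le(\sum_t\beta_tx_t)^2+\norm{(\gamma_tx_t)_t}_s^2$ for all $x\in\mathbb{R}^N$.
\item {\bf P4:} $\kappa(b_t-b_{t+1})\ge\beta_1(\beta_t-\beta_{t+1})+\gamma_t^s\gamma_1^{2-s}/(s-1)$ for $t<N$.
\end{itemize}
The {\em value} of the chain is
\[
b_N-\frac{1}{2\kappa}\Big(\beta_N^2+\frac{\gamma_N^2}{s-1}\Big).
\]
Here $U$ stands for the minimizer, $-P_t$ for the gradient met in round $t$, $-G_t$ for the reply, and $\cH_t$ for what the algorithm knows afterwards. Property {\bf P3} ensures smoothness, and {\bf P4} keeps the later gradients hidden. Appendix~\ref{app:chain} proves:

\inbox{\begin{lemma}\label{lem:chain}
Suppose that a chain of length $N$ has value greater than $\tau$. Fix $n$ and let $d$ be sufficiently large. For every randomized algorithm with $N-1$ rounds, there are an $f\in\F$ and an AGP oracle on which its gap exceeds $\tau$ with probability at least $0.99$.
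\end{lemma}}

\head{Proof of Theorem~\ref{thm:lower}.} It suffices to build a chain of length $\Omega(K_p)$ and value greater than $h(C)+\eta$.

By {\bf F2}, there is a $W$ with $\norm{W}_p=1$, $\norm{W-\E W}_p=C$, and $\E W\ge0$. If $p\neq2$, then $\E W>0$ because $C>1$. Let $V$ be the function of $W$ with $\norm{V}_q=1$ and $\E[V(W-\E W)]=C$. Put $V_0=V-\E V$. Then
\[
\E[V_0W]=C=\norm{V_0}_q,
\]
where the second equality follows from H\"older's inequality and {\bf F2}. Let $\sigma_1,\dots,\sigma_N$ be uniform signs, independent of each other and of $W$.

\head{Case 1: $p\ge2$.} For $p=2$ it suffices to treat $\eta=1$, so we may assume $\eta\ge1/\kappa$. The idea is to set aside an $\eta$ fraction of the coordinates. This lowers the threshold by only $O(\eta)$, but leaves room for an unperturbed hard instance of radius $\eta^{1/p}$.

Let $J$ be an independent index, equal to $0$ with probability $1-\eta$ and to each $t\in[N]$ with probability $\eta/N$. Let $\cH_t$ be generated by $J,\sigma_1,\dots,\sigma_t$. Define
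\[
U=W\one_{J=0}+\sum_t\sigma_t\one_{J=t},\qquad
P_t=V_0\one_{J=0}+10N\sigma_t\one_{J=t},\qquad
G_t=P_t-V\one_{J=0}.
\]
Property {\bf P2} is immediate. We have $\norm{U}_p=1$ and $\E[P_tU]=(1-\eta)C+10\eta\ge C+8\eta$, so {\bf P1} holds with $b_t=C+8\eta-t\eta/N$. Next,
\[
\norm[\Big]{\sum_tx_tP_t}_q\le2\Big|\sum_tx_t\Big|+10N^{1/p}\eta^{1/q}\norm{x}_q ,
\]
so {\bf P3} holds with $\beta_t=3$ and $\gamma_t^2=200N^{2/p}\eta^{2/q}$. Choose
\[
N=\Big\lfloor\big((q-1)\kappa\,\eta^{2/p-1}/200\big)^{p/(p+2)}\Big\rfloor=\Omega(K_p).
\]
Then $\gamma_t^2/(q-1)\le\kappa\eta/N$, which is {\bf P4}. The value is at least
\[
C+7\eta-\frac{9}{2\kappa}-\frac{\eta}{2N}\ge C+2\eta>h(C)+\eta .
\]

\head{Case 2: $p<2$.} Now we exploit $\E W>0$. A worst-case distribution of minimizers has a non-zero mean, and the algorithm has to find it. We vary that mean from coordinate to coordinate, and reveal the variation one sign at a time.

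For a real $T\ge1$ to be chosen, let $\xi_t=e^{-t/T}/(2\sqrt T)$. Then $\sum_{k>t}\xi_k^2\le T\xi_t^2/2$, and in particular $\sum_{k\ge1}\xi_k^2\le1/8$. Let $\cH_t$ be generated by $\sigma_1,\dots,\sigma_t$, and define
\[
Y_t=1+\sum_{k=1}^t\xi_k\sigma_k,\qquad Z=\norm{Y_N}_q,\qquad X=\sgn(Y_N)\,|Y_N/Z|^{q-1}.
\]
Thus $\norm{X}_p=1$ and $\E[XY_N]=Z$. Khintchine's inequality, $\norm{\sum_kx_k\sigma_k}_q=O(\norm{x}_2)$, gives $1\le Z=O(1)$. With $Y'=Y_N-\xi_k\sigma_k$,
\[
m_k:=\E[\sigma_kX]=\frac{q-1}{2Z^{q-1}}\int_{-\xi_k}^{\xi_k}\E|Y'+y|^{q-2}\,dy=\Theta(\xi_k).
\]
Indeed, $|y|\le1/2$ and $Y'\ge1$ with probability at least $1/2$, so the integrand is $\Omega(1)$. It is $O(1)$ by Khintchine's inequality.

Now set
\[
U=XW,\qquad P_t=Y_tV_0/Z+\lambda_t\sigma_t,\qquad G_t=P_t-Y_tV/Z .
\]
Property {\bf P2} holds for any $\lambda_t$, since $\norm{Y_t}_q\le Z$ by conditional Jensen. Also, $\norm{U}_p=1$ and
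\[
\E[P_tU]=C-\frac CZ\sum_{k>t}\xi_km_k+\lambda_tm_t\E W .
\]
Because $\E W>0$, we can choose $\lambda_t$ to make this equal to
\[
b_t:=C+8e^{-2t/T}=C+32T\xi_t^2 .
\]
This gives {\bf P1}, with $0<\lambda_t=O(T\xi_t)$.

We turn to {\bf P3}, taking $\beta_t=b_t$. The variable $\hat P=Y_NV_0/(CZ)$ satisfies $\norm{\hat P}_q=\E[\hat PU]=1$. Hence, for any real $y$, the gradient of $\norm{\cdot}_q^2$ at $y\hat P$ is $2yU$. Given $x\in\mathbb{R}^N$, put $y=\sum_tb_tx_t$ and $H=\sum_tx_tP_t-y\hat P$. Then $\E[HU]=0$, and {\bf F3} gives
\[
\norm[\Big]{\sum_tx_tP_t}_q^2\le y^2+(q-1)\norm{H}_q^2 .
\]
Expanding the definitions,
\[
H=\sum_tx_t\lambda_t\sigma_t-\frac{V_0}{Z}\sum_k\sigma_k\sum_{t<k}e^{-(k-t)/T}\xi_tx_t-32T\hat P\sum_t\xi_t^2x_t .
\]
Each of the three terms has $q$-norm $O(T\norm{(\xi_tx_t)_t}_2)$. For the first, use Khintchine's inequality. For the second, use it together with the fact that convolution with $(e^{-j/T})_{j\ge1}$ multiplies 2-norms by at most $T$. For the third, use Cauchy--Schwarz. So {\bf P3} holds with $\gamma_t^2=c_0Te^{-2t/T}$, where $c_0$ depends only on $p$.

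Choose $T=\sqrt{\kappa/c_0}$, which is at least 1 for large $\kappa_0$. Then $\gamma_t^2=\kappa e^{-2t/T}/T$. We may assume $\kappa\ge20\ge2b_1$. As $b_t-b_{t+1}\ge4e^{-2t/T}/T$, we get $(\kappa-b_1)(b_t-b_{t+1})\ge\gamma_t^2$, which is {\bf P4}.

Finally, take $N=\lfloor(T/2)\ln(2/\eta)\rfloor=\Omega(K_p)$, so that $e^{-2N/T}\ge\eta/2$. Since $h'\ge1/2$ on $[0,\kappa/2]$, the value is
\[
h(b_N)-\frac{e^{-2N/T}}{2T}\ge h(C)+\frac72e^{-2N/T}>h(C)+\eta .
\]
This proves Theorem~\ref{thm:lower}.

\subsection{A Matching Algorithm}\label{sec:alg}

\inbox{\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$ and $0<\eta\le1$. In every dimension, a deterministic algorithm guarantees a gap of at most $h(C)+\eta$ on $\F$ with $O(K_p(\kappa,\eta))$ calls. For $p=2$, it guarantees $h(1)$.
\end{theorem}}

Think of the minimizer as a random point $U\in B$, and of the algorithm's guess $z$ as its mean. A perturbation can cost $\E\norm{U-z}\le C$. The next lemma, proved in Appendix~\ref{app:slack}, bounds the slack in this inequality. It shows that two guesses can both have little slack only if they are close. Slack will therefore pay for moving the guess. Put $r=\max\{p,2\}$.

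\inbox{\begin{lemma}\label{lem:slack}
There are a continuous $S:B\times B\to[0,\infty)$ and a $c_1\in(0,1]$, depending only on $p$, such that for every random $U\in B$ with mean $z$ and every $z'\in B$,
\begin{align}
\E\norm{U-z}+\E S(z,U)&\le C,\label{eq:s1}\\
\E S(z,U)+\E S(z',U)&\ge c_1\norm{z-z'}^r.\label{eq:s2}
\end{align}
Moreover, $S(0,u)\le2$ for all $u\in B$, and $S(0,u)=0$ if $p=2$.
\end{lemma}}

Let $\phi=\norm{\cdot}^r$. By {\bf F3}, there is a $c_2\in(0,1]$ with $\phi(x+y)\ge\phi(x)+\ip{\nabla\phi(x)}{y}+c_2\phi(y)$. The algorithm takes positive weights $a_1,\dots,a_K$ summing to 1, and a further weight $a_0\in(0,1]$. Write
\[
A_k=a_1+\dots+a_k,\qquad\mu_k=\tfrac12c_1c_2(a_0+A_{k-1})(1-A_{k-1}),\qquad\rho=1-C/\kappa .
\]
For guesses $z_0,\dots,z_k\in B$ and a reply $g_k$, define
\begin{align*}
\Psi_k(u)&=\frac{1-A_k}{2}\sum_{i=0}^ka_i\Big[S(z_i,u)-c_1\phi(z_k-z_i)-c_1\ip{\nabla\phi(z_k-z_i)}{u-z_k}\Big],\\
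\Phi_k(u)&=a_k\big[\ip{g_k}{z_k-u}+\norm{z_k-u}-C\big]+\Psi_k(u)-\Psi_{k-1}(u)+\mu_k\phi(z_k-z_{k-1}).
\end{align*}

\begin{tabbing}
\hspace{5mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\>{\bf algorithm AGP-slack} $(a_0,\dots,a_K)$\\
\>1.\>$w_0\leftarrow0$, $z_0\leftarrow0$\\
\>2.\>{\bf for} $k=1$ {\bf to} $K$ {\bf do}\\
\>3.\>\>$\theta_k\leftarrow a_k/A_k$, \ $y_k\leftarrow(1-\theta_k)w_{k-1}+\theta_k\rho z_{k-1}$\\
\>4.\>\>$g_k\leftarrow\ora(y_k)$\\
\>5.\>\>choose $z_k\in B$ so that $\Phi_k(u)\le0$ for all $u\in B$\\
\>6.\>\>$w_k\leftarrow(1-\theta_k)w_{k-1}+\theta_k\rho z_k$\\
\>7.\>{\bf return} $w_K$
\end{tabbing}

Two remarks before the proof:
\begin{itemize}
\item Line 5 makes no oracle call. We show that it has a solution, but make no claim about the time needed to compute one.
\item The factor $\rho$ is what improves the limiting gap from $C$ to $h(C)$.
\end{itemize}

\head{Proof of Theorem~\ref{thm:upper}.} We first show that Line 5 can be carried out. Let $U\in B$ be random, and try $z_k=z:=\E U$. Put
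\[
M=\sum_{i=0}^{k-1}a_i\big[\E S(z_i,U)-c_1\phi(z-z_i)\big].
\]
The definition of $\Psi_k$ and the choice of $c_2$ give
\[
\E\Psi_k(U)=\frac{1-A_k}{2}\big(M+a_k\E S(z,U)\big),\qquad
\E\Psi_{k-1}(U)\ge\frac{1-A_{k-1}}{2}M+\mu_k\phi(z-z_{k-1}).
\]
By \eqref{eq:s2}, $-M\le(a_0+A_{k-1})\E S(z,U)$. Therefore
\[
\E[\Psi_k(U)-\Psi_{k-1}(U)]+\mu_k\phi(z-z_{k-1})\le\frac{a_k}{2}\big[(1-A_k)\E S(z,U)-M\big]\le a_k\E S(z,U).
\]
With \eqref{eq:s1}, this yields $\E\Phi_k(U)\le0$. In particular, $\Phi_k(u)\le0$ for some value $u$ of $U$. The closed sets $Z_u=\{z_k\in B:\Phi_k(u)\le0\}$ thus meet the hypothesis of {\bf F4}, and a common point solves Line 5.

Next we bound the gap. Let $v=\nabla f(y_k)$. By {\bf F1},
\[
f(y_k)+\ip{v}{\rho w^*-y_k}\le f(w^*)-\frac{\norm{v}_*^2}{2\kappa}+\frac{C\norm{v}_*}{\kappa}\le f(w^*)+\frac{C^2}{2\kappa}.
\]
Also, $f(y_k)+\ip{v}{w_{k-1}-y_k}\le f(w_{k-1})$. Combine these with weights $\theta_k$ and $1-\theta_k$, and apply smoothness to the step $w_k-y_k=\theta_k\rho(z_k-z_{k-1})$. For $E_k=f(w_k)-f(w^*)-C^2/(2\kappa)$, using $0\le\rho\le1$, we obtain
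\[
A_kE_k\le A_{k-1}E_{k-1}+\rho\Big[a_k\ip{v}{z_k-w^*}+\frac{\kappa a_k^2}{2A_k}\norm{z_k-z_{k-1}}^2\Big].
\]
Here $\ip{v}{z_k-w^*}\le\ip{g_k}{z_k-w^*}+\norm{z_k-w^*}$. Now use $\Phi_k(w^*)\le0$ and sum over $k$. Since $\Psi_K=0$ and $\rho C+C^2/(2\kappa)=h(C)$,
\begin{equation}\label{eq:master}
f(w_K)-f(w^*)\le h(C)+\Psi_0(w^*)+\sum_{k=1}^K\sup_{x\ge0}\Big(\frac{\kappa a_k^2}{2A_k}x^2-\mu_kx^r\Big).
\end{equation}
By Lemma~\ref{lem:slack}, $0\le\Psi_0(w^*)\le a_0$, and $\Psi_0(w^*)=0$ if $p=2$. It remains to choose the weights.

\head{Case 1: $p>2$.} Let $m=2p/(p-2)$ and $x_k=\min\{k,K+1-k\}/K$. Take $a_k$ proportional to $x_k^{m-1}$, and $a_0=a_1=O(K^{-m})$. Then $a_k=\Theta(x_k^{m-1}/K)$. Each of $A_k$, $a_0+A_{k-1}$, and $1-A_{k-1}$ is $\Omega(x_k^m)$, and one of the last two is at least $1/2$. Hence
\[
\alpha_k:=\kappa a_k^2/(2A_k)=O(\kappa x_k^{m-2}/K^2),\qquad\mu_k=\Omega(x_k^m).
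\]
The expression $\alpha_kx^2-\mu_kx^p$ is positive only if $x^{p-2}<\alpha_k/\mu_k$. So it is at most $\alpha_k^{m/2}\mu_k^{1-m/2}=O((\kappa/K^2)^{m/2})$, as the powers of $x_k$ cancel. The excess over $h(C)$ in \eqref{eq:master} is thus $O(\kappa^{m/2}K^{1-m})$. This is at most $\eta$ for some $K=O(K_p)$.

\head{Case 2: $p\le2$.} Take $a_0=\eta$ if $p<2$, and $a_0=1$ if $p=2$. Let $\zeta=\sqrt{c_1c_2/\kappa}$ and $a_1=\zeta^2a_0$. For $k\ge2$, as long as $A:=A_{k-1}<1$, set
\[
a_k=\min\big\{1-A,\ \zeta\sqrt{A(a_0+A)(1-A)}\big\}.
\]
Then $\kappa a_k^2/(2A_k)\le\mu_k$ for all $k$, and the sum in \eqref{eq:master} is zero.

To bound $K$, first consider the steps with $A\le1/2$. For $x\ge a_1$, at most $O(\zeta^{-1}\min\{1,\sqrt{x/a_0}\})$ of them have $A\in[x,2x)$. Summing over $x=a_1,2a_1,4a_1,\dots$ gives $O(\zeta^{-1}\log(2/a_0))$ steps. Among the steps with $A>1/2$, at most $O(1+\sqrt x/\zeta)$ have $1-A\in(x/2,x]$, and a step with $1-A\le\zeta^2/4$ is the last one. These add $O(1/\zeta)$ steps. Thus $K=O(\sqrt\kappa\log(2/a_0))$, which proves Theorem~\ref{thm:upper}.

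\subsection{Discussion}\label{sec:discussion}

With exact gradients, a gap of order $\eps R$ costs $O(K_p(\kappa,1))$ calls \cite{nn85}. Lower bounds for exact oracles, such as \cite{gn15,dg20}, therefore cannot produce any of the dependence on $\eta$ in Theorem~\ref{thm:lower}. On the algorithmic side, the analyses in \cite{d08,dgn14,fg16} charge a gradient error against the diameter of the domain. On a ball of radius $R$ their guarantees are no better than $2\eps R$, which exceeds $\tau_p$.

The rates \eqref{eq:Kp} have appeared, up to logarithmic factors, in a different problem: minimizing a smooth function plus a known uniformly convex regularizer, with exact gradients \cite{dg21}. We have no regularizer, and the dependence on $\eta$ comes from the perturbations alone. The two problems also behave differently at $p=2$. There the regularized problem needs a factor $\log(1/\eta)$, whereas ours does not. In Case 2 of our lower bound, this corresponds to the division by $\E W$, which vanishes exactly when $p=2$.

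\section{DLAGP}\label{sec:dl}

Two reductions, as in \cite{st26}, connect one client with $n$ clients. First, the server can send the same point to everyone and average the replies. By the triangle inequality, this implements an AGP oracle for $f$ in one round, under any norm. Second, an adversary can give every client the same function and the same oracle. A round then amounts to $n$ simultaneous oracle calls.

\subsection{Answers for Q1}

The second reduction and Theorem~\ref{thm:threshold}(a) give $\tau_{min}\ge\eps R\tau^*$. The first lets the server run the algorithm of Theorem~\ref{thm:threshold}(b). Its iterates are bounded, and any limit point has gap at most $\eps R\tau^*$. This proves \eqref{eq:taumin}. Theorem~\ref{thm:threshold}(c) gives the characterization of inner products, and Corollary~\ref{cor:p} gives \eqref{eq:taup}.

\subsection{Answers for Q2}

By Theorem~\ref{thm:upper}, the gap $\tau_p+\eta\eps R$ can be guaranteed in $O(K_p)$ rounds. Under the conditions of Theorem~\ref{thm:lower}, $\Omega(K_p)$ rounds are necessary for every $n$. The total number of queries is hence between $\Omega(K_p)$ and $O(nK_p)$.

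The target $C_p\eps R$ corresponds to $\eta=C_p^2/(2\kappa)\in[1/(2\kappa),2/\kappa]$. For $p>2$, applying Theorem~\ref{thm:upper} at the left endpoint and Theorem~\ref{thm:lower} at the right one gives the bound $\Theta(\kappa^{(2p-2)/(p+2)})$ stated in Section~\ref{sec:intro}.

\section{Conclusions}

We have determined the best accuracy that survives adversarial gradient perturbations in any norm, and the number of rounds needed to approach it in $p$-norms. The price of the final approach is logarithmic for $p<2$, absent for $p=2$, and polynomial for $p>2$, even though conjugate exponents have the same threshold. Three questions remain open here. For $p>2$ and $\eta\ll1/\kappa$, our upper bound holds but has no matching lower bound. The bounds on the total number of queries differ by a factor of $n$. Finally, we have not determined how large $d$ must be for the lower bounds to apply.

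\appendix
\section*{Appendix}

\section{Completing the Proof of Theorem~\ref{thm:threshold}}\label{app:rigid}

Taking $V$ uniform on $\{v,-v\}$ with $\norm{v}_*=1$ gives $\tau^*\ge h(1)$. For an inner product norm, $\E\norm{V-\E V}_*^2\le1$. Since $h$ is concave and increases on $[0,1]$, equality follows.

Conversely, suppose that $\kappa>1$ and $\tau^*=h(1)$. Call $(u,v)$ a {\em dual pair} if $\norm{u}=\norm{v}_*=\ip{v}{u}=1$. Every $v$ with $\norm{v}_*=1$ belongs to one. Let $\norm{g}_*\le\min\{1,\kappa-1\}$, and let $z=z(g)$ be as in \eqref{eq:zg}. For a dual pair, $1\pm\ip{g}{u}\le\norm{g\pm v}_*\le\kappa$. As $h$ increases up to $\kappa$,
\[
\ip{g\pm v}{z}+h(1\pm\ip{g}{u})\le h(1).
\]
Expanding the quadratic $h$ and using both signs,
\[
\big|\ip{v}{z}+h'(1)\ip{g}{u}\big|\le\norm{g}_*\norm{z}+\norm{g}_*^2 .
\]
Choosing $v$ with $\ip{v}{z}=\norm{z}$ shows that $\norm{z}\le3\norm{g}_*$.

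Let $g$ be $t$ times the $j$-th standard basis vector. Along some sequence $t\downarrow0$, the vectors $z(g)/t$ converge to a limit $z^j$. Then $\ip{v}{z^j}+h'(1)u_j=0$ for every dual pair. Since $h'(1)>0$, there is a fixed matrix $A$ with $u=Av$ for every dual pair. Hence $\norm{v}_*^2=\ip{v}{Av}$ for all $v$. The dual norm, and so the norm itself, comes from an inner product.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

In this appendix the chain, $\kappa$, and $n$ are fixed, and asymptotics refer to $d\to\infty$. Let $[\![x]\!]$ be the square root of the right-hand side of {\bf P3}; it is a norm on $\mathbb{R}^N$.

Multiply $U,P_t,G_t$ by a factor slightly below 1, and lower all the $b_t$ by a small common amount. This keeps {\bf P4} and keeps the value above $\tau$. It makes the inequalities of {\bf P1} and {\bf P2} strict, and puts a factor below 1 on the right-hand side of {\bf P3}.

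\head{The Function.} Draw independent outcomes $\omega_1,\dots,\omega_d$ of the probability space, and form
\[
\bu=d^{-1/p}(U(\omega_j))_j,\qquad\bp_t=d^{-1/q}(P_t(\omega_j))_j,\qquad\bg_t=d^{-1/q}(G_t(\omega_j))_j .
\]
With probability $1-o(1)$, the frequency of every outcome is $1+o(1)$ times its probability. Call such a draw {\em typical}. For some fixed $\delta>0$, a typical draw satisfies, for all $t$ and $x$,
\begin{equation}\label{eq:typical}
\norm{\bu}_p\le1,\quad\ip{\bp_t}{\bu}\ge b_t+\delta,\quad\norm{\bp_t-\bg_t}_q\le1-\delta,\quad\norm[\Big]{\sum_tx_t\bp_t}_q\le(1-2\delta)[\![x]\!].
\end{equation}

Let $\nu=d^{-1/q}\ln d$ and $\chi(w)=\nu\sqrt{1+\norm{w}_2^2}$. This convex function will protect against distant queries. With $\pi=d^{\max\{0,1/2-1/p\}}$, we have $\norm{w}_2\le\pi\norm{w}_p$, $\norm{v}_q\le\pi\norm{v}_2$, and $\nu\pi^2=o(1)$. So $\chi$ is $o(1)$ on $B$, its gradient has $q$-norm $o(1)$ everywhere, and it is $o(1)$-smooth in the $p$-norm. Define
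\begin{align*}
\Lambda_t(w)&=b_t-\ip{\bp_t}{w}+(2N-2t+1)\chi(w),\\
Q(\alpha)&=\frac{1}{2\kappa}\Big[\Big(\sum_t\beta_t\alpha_t\Big)^2+\frac{\norm{(\gamma_t\alpha_t)_t}_s^2}{s-1}\Big],\\
f(w)&=\max\Big\{\sum_t\alpha_t\Lambda_t(w)-Q(\alpha)\ :\ \alpha\ge0,\ \sum_t\alpha_t\le1\Big\}.
\end{align*}
By {\bf F3}, $Q$ is $(1/\kappa)$-strongly convex with respect to $[\![\cdot]\!]$. The maximizer $\alpha(w)$ is therefore unique, and $\nabla f(w)=\sum_t\alpha_t(w)\nabla\Lambda_t(w)$ by Danskin's theorem.

We check that $f\in\F$ for a typical draw and large $d$. The function is convex and non-negative. As $\Lambda_t(\bu)\le0$ for all $t$, it vanishes at $\bu\in B$. By \eqref{eq:typical}, $\norm{\sum_tx_t\nabla\Lambda_t(w)}_q\le(1-\delta)[\![x]\!]$ for all $x$ and $w$. For $x=\alpha(w)-\alpha(w')$, the two optimality conditions and strong convexity give
\[
[\![x]\!]^2/\kappa\le\sum_tx_t\big(\Lambda_t(w)-\Lambda_t(w')\big)\le(1-\delta)[\![x]\!]\,\norm{w-w'}_p .
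\]
Consequently,
\[
\norm{\nabla f(w)-\nabla f(w')}_q\le(1-\delta)[\![x]\!]+2N\norm{\nabla\chi(w)-\nabla\chi(w')}_q\le\kappa\norm{w-w'}_p .
\]

\head{The Oracle.} Round each $\alpha_t(w)$ down to a multiple of $1/M$, obtaining $\tilde\alpha_t(w)$, and reply
\[
\ora(w)=-\sum_t\tilde\alpha_t(w)\bg_t .
\]
By \eqref{eq:typical}, the error is at most $1-\delta+(N/M)\max_{t,\omega}|G_t(\omega)|+o(1)$. This is below 1 for a large integer $M$ that does not depend on $d$.

\head{One New Index per Round.} Call $w$ {\em $t$-blind} if $|\ip{\bp_k}{w}|\le\nu\norm{w}_2$ for all $k\ge t$. We claim that a $t$-blind $w$ has $\alpha_k(w)=0$ for all $k>t$. Since $\chi(w)>\nu\norm{w}_2$, we have $\Lambda_t(w)-\Lambda_k(w)>b_t-b_k$. On the other hand, at any feasible $\alpha$,
\[
\partial_tQ(\alpha)-\partial_kQ(\alpha)\le\frac1\kappa\Big[\beta_1(\beta_t-\beta_k)+\frac{\gamma_t^s\gamma_1^{2-s}}{s-1}\Big]\le b_t-b_k ,
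\]
where the last step sums {\bf P4} from $t$ to $k-1$. If $\alpha_k(w)$ were positive, moving a little mass from index $k$ to index $t$ would increase the objective. This proves the claim.

Fix the algorithm's coins, and regard its output as a query in round $N$. If the algorithm is undefined on some sequences of replies, extend it arbitrarily. A {\em script} for round $t$ assigns to each call of each round $k<t$ a vector $\tilde\alpha\in\{0,1/M,\dots,1\}^N$ supported on $[k]$. The number of scripts is independent of $d$. A script and $\bg_1,\dots,\bg_{t-1}$ determine a sequence of replies, and hence the points queried in round $t$.

Fix a script, and condition on the atoms of $\cH_{t-1}$ containing $\omega_1,\dots,\omega_d$. Each such point $w$ is now fixed. By {\bf P2}, for any $k\ge t$, the coordinates of $\bp_k$ are independent, have mean zero, and are $O(d^{-1/q})$. By Chebyshev's inequality, $w$ fails to be $t$-blind with probability $O(1/\ln^2d)$. A union bound shows that, with probability $1-o(1)$, every point produced by every script for round $t$ is $t$-blind, for all $t\in[N]$.

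On this event, the claim and induction on $t$ show that the actual run follows a script. Its output $w$ is thus $N$-blind. Taking $\alpha=(0,\dots,0,1)$ in the definition of $f$,
\[
f(w)\ge b_N-Q(0,\dots,0,1)>\tau .
\]
So with probability $1-o(1)$, uniformly over algorithms and coins, the draw is typical and the gap exceeds $\tau$. Averaging over the coins yields one typical draw on which the algorithm fails with probability at least $0.99$.

\section{Proof of Lemma~\ref{lem:slack}}\label{app:slack}

For $p=2$, take $S(z,u)=\norm{z}^2/2$ and $c_1=1/4$. Then \eqref{eq:s2} is immediate, and \eqref{eq:s1} follows from $\E\norm{U-z}\le\sqrt{1-\norm{z}^2}$. Assume $p\ne2$ from now on.

\head{The Extremal Variable.} Let $Y=W/\E W$, with $W$ the two-valued variable of Section~\ref{sec:lower}. It has mean 1 and values $u_-<1<u_+$. For every real $x$, {\bf F2} gives $C\norm{Y+x}_p\ge\norm{Y-1}_p=C\norm{Y}_p$. Differentiating at $x=0$ yields $\E[\sgn(Y)|Y|^{p-1}]=0$. Hence $u_-<0$. Also $u_++u_-\ne0$, since otherwise the two values would be equally likely and the mean would be 0.

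\head{A Scalar Slack.} Let $F(u)=C^p|u|^p-|u-1|^p$. For $a<1<b$, apply {\bf F2} to the variable with values $a,b$ and mean 1. This gives
\[
F(b)/(b-1)\ge F(a)/(a-1),
\]
with equality at $(a,b)=(u_-,u_+)$. Let $\lambda$ be the common value there. Then $\varphi(u)=F(u)-\lambda(u-1)$ is non-negative and vanishes at $u_\pm$.

The function $\varphi$ is continuously differentiable. Outside $\{0,1\}$, $\varphi''$ has the sign of $C^p|u|^{p-2}-|u-1|^{p-2}$. Since $C>1$, this is negative on a bounded open interval and positive outside its closure. (The interval contains 0 if $p>2$, and 1 if $p<2$.) A zero of $\varphi$ is a global minimum. By strict concavity it cannot lie in the closed interval, and by strict convexity each of the two remaining half-lines contains at most one. Thus $u_\pm$ are the only zeros, and $\varphi''(u_\pm)>0$. Moreover, $\varphi(u)/|u|^p\to C^p-1>0$ as $|u|\to\infty$.

For real $x$ and $u$, define
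\[
\psi(x,u)=C^p|u|^p-|u-x|^p-\lambda\sgn(x)|x|^{p-1}(u-x),\qquad D(x,u)=\min_\pm|u-xu_\pm| .
\]
The preceding paragraph and compactness give $\varphi(u)=\Omega(D(1,u)^2(1+|u|)^{p-2})$. We have $\psi(x,u)=|x|^p\varphi(u/x)$ for $x\ne0$, and $\psi(0,u)=(C^p-1)|u|^p$. Using also $D(x,u)=O(|x|+|u|)$, we obtain for $(x,u)\ne(0,0)$
\begin{equation}\label{eq:growth}
\psi(x,u)=\Omega\big(D(x,u)^r(|x|+|u|)^{p-r}\big).
\end{equation}
Set
\[
S(z,u)=\frac{C^{1-p}}{p}\sum_{j=1}^d\psi(z_j,u_j).
\]
This is continuous and non-negative, and $S(0,u)\le C/p\le2$ on $B$.

\head{Proof of \eqref{eq:s1}.} When $\E U=z$, the linear terms have mean zero, so
\[
\E S(z,U)\le\frac Cp-\frac{C^{1-p}}{p}\E\norm{U-z}^p .
\]
Add the expectation of Young's inequality $\norm{U-z}\le C/q+C^{1-p}\norm{U-z}^p/p$.

\head{Proof of \eqref{eq:s2}.} We first show that a real random variable $X$ with mean $x$ satisfies, for every real $x'$,
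\begin{equation}\label{eq:scalar}
|x-x'|=O(\delta),\qquad\text{where }\delta=\E[D(x,X)+D(x',X)].
\end{equation}
Choose random $I,I'\in\{u_-,u_+\}$ with $|X-xI|=D(x,X)$ and $|X-x'I'|=D(x',X)$. Then
\[
\E|xI-x'I'|\le\delta,\qquad|x|\cdot|\E I-1|\le\delta .
\]
Let $c_3=\frac12\min\{u_+-1,1-u_-\}$. If $|\E I-1|\ge c_3$, the second inequality gives $x=O(\delta)$. The first then gives $x'=O(\delta)$, because $u_\pm\neq0$.

Otherwise, $I$ takes each of its values with probability at least $c_3/(u_+-u_-)$. So there are $i_+,i_-\in\{u_-,u_+\}$ with
\[
xu_+-x'i_+=O(\delta),\qquad xu_--x'i_-=O(\delta).
\]
If $i_+=u_+$ or $i_-=u_-$, then \eqref{eq:scalar} follows at once. If not, adding the two relations gives $(x-x')(u_++u_-)=O(\delta)$, and \eqref{eq:scalar} follows from $u_++u_-\ne0$.

For $y\in B$, let $\Gamma(y)=\E\sum_jD(y_j,U_j)^p$. Applying \eqref{eq:scalar} and Jensen's inequality in each coordinate,
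\[
\norm{z-z'}^p=O(\Gamma(z)+\Gamma(z')).
\]
It remains to show that $\Gamma(y)=O((\E S(y,U))^{p/r})$. For $p>2$, this is \eqref{eq:growth}. For $p<2$, \eqref{eq:growth} and H\"older's inequality give
\[
\Gamma(y)=O\Big((\E S(y,U))^{p/2}\Big(\E\sum_j(|y_j|+|U_j|)^p\Big)^{1-p/2}\Big),
\]
and the last factor is $O(1)$ because $y,U\in B$. This proves \eqref{eq:s2}.

\end{document}
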